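# The Environment Complexity of Robust Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounds on the number of environments needed to discard spurious features usually assume Gaussian data and linear predictors. We give a tight bound without these assumptions. Inputs lie in a Hilbert space, and the label depends on the invariant features through any Lipschitz rule. The spurious features occupy an unknown $r$-dimensional subspace, where they may have any size and any dependence on the label, the invariant features and the environment. If $K$ balls cover most of the invariant features, then $\Theta(r\log K/\varepsilon)$ environments are necessary and sufficient to match the invariant predictor on all but an $\varepsilon$ fraction of new environments, at fixed accuracy and for $K\ge\mathrm{poly}(r/\varepsilon)$. Transfer Risk Minimization (TRM) attains this rate. The lower bound holds for every algorithm, even with unlimited data and an exactly invariant joint law of invariant features and labels. ERM, IRM, IRMv1, REx and GroupDRO can fail with any number of environments, already for $r=1$ and $K=2$. We also bound the number of failures on adversarial sequences of environments.

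## 1 Introduction

A model trained in a few environments is often deployed in another, where the features it relied on mean something different. New environments are much harder to collect than new samples, so a basic question is how many are needed. For linear predictors in a Gaussian latent model, invariant risk minimization (IRM; Arjovsky et al., 2019) needs about one environment per spurious dimension. With nonlinear models it can fail on test environments that are far from the training ones (Rosenfeld et al., 2020).

Xu and Jaakkola (2021) proposed transfer risk as a remedy. One trains a predictor on the representation in one environment and evaluates it in the others. They showed that one classifier which deceives IRMv1 has large transfer risk. This leaves open whether small transfer risk implies anything about unseen environments, and whether TRM needs fewer environments than IRM.

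In this paper we answer both questions for representations that erase a subspace and predictors that are arbitrary Lipschitz functions. First, transfer risk on $\widetilde O(r)$ environments certifies transfer to new ones, simultaneously for all representations that erase $r$ directions. The bound does not involve the ambient dimension or the size of the shifts. Second, this makes TRM optimal among all algorithms in a nonparametric latent model. Third, IRM and its relatives have no finite guarantee in that model.

The difference between the criteria is a quantifier. IRM asks that *some* predictor be optimal in all training environments, and a flexible predictor can meet this demand by memorizing each of them. TRM asks that *every* good predictor for one environment work in the others. That predictor is selected on a single environment, so only the representation can overfit to the rest.

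## 2 Background and related works

**Environment complexity.** In the linear Gaussian model, $r+1$ environments suffice for IRM (Rosenfeld et al., 2020) and for a spectral method (Wang et al., 2022). Fewer suffice when the spurious covariances vary suitably (Chen et al., 2021; Wang et al., 2022). Our lower bound shows that, without such structure, no function of $r$ alone suffices.

**Distribution-free domain generalization.** Deng et al. (2020) bound the error on unseen domains when the observed ones cover the family. Dwork, Hu and Shao (2025) analyze min-max risk minimization through the domain shattering dimension. We adopt their goal of low risk on most new environments. Their dimension is infinite for the classifiers studied here.

**Selecting a representation by transfer.** The closest work is Bhattacharjee, Rittler and Chaudhuri (2024). They train nearest neighbors on $n$ source points and select the feature map with labeled data from one target. The number of target labels is of order $\log n$ times the VC dimension of distance comparisons. The idea that a nonparametric predictor costs only a logarithm is theirs. For subspace erasure, however, that dimension grows with the ambient dimension. Ruan, Dubois and Maddison (2022) also take a worst case over source-optimal predictors, and characterize the optimal representations when all domains are available.

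**Metric entropy.** Dimension-free entropy bounds for distances to subspaces appear in Bucarelli et al. (2023) and Lin, Mirrokni and Woodruff (2026). We need uniform additive accuracy on vectors of unbounded length. To obtain it we combine the LogDet potential of metric learning (Davis et al., 2007; Jain et al., 2008) with the exchange argument for volumetric spanners (Bhaskara et al., 2023).

## 3 Transfer risk with flexible predictors

Inputs lie in a separable real Hilbert space $\mathcal X$, which may be the output space of any fixed feature map. The loss $\ell(p,y)\in[0,1]$ is convex and 1-Lipschitz in $p\in[0,1]$. This includes rescaled cross-entropy with bounded logits. Our lower bounds use $\ell(p,y)=(p-y)^2/2$ with $y\in\{0,1\}$. Write $\mathcal L_P(h)=\mathbb E_P[\ell(h(x),y)]$.

For an integer $r\ge1$, the feature extractors are

$$\mathcal G_r=\{\Phi:\mathcal X\to\mathcal X\text{ linear}:\ \|\Phi\|\le1,\ \operatorname{tr}(I-\Phi^\top\Phi)\le r\}.$$

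This class contains every orthogonal projection whose kernel has dimension at most $r$. A predictor is any 1-Lipschitz $w:\mathcal X\to[0,1]$; other Lipschitz constants are obtained by rescaling the inputs. The classifiers $w\circ\Phi$ form the set $\mathcal H(\Phi)$ of $[0,1]$-valued functions that are 1-Lipschitz for

$$\rho_\Phi(x,x')=\min\{1,\|\Phi(x-x')\|\}.$$

Throughout, $c,C$ are positive absolute constants and $\alpha,\delta,\varepsilon\in(0,1)$. We adopt the usual measurability conventions for uniform convergence.

### 3.1 Estimation criterion

The transfer risk from $Q$ to $P$ with tolerance $\beta\ge0$ is

$$T_\beta(Q,P;\Phi)=\sup\Big\{\mathcal L_P(h):\ h\in\mathcal H(\Phi),\ \mathcal L_Q(h)\le\inf_{\mathcal H(\Phi)}\mathcal L_Q+\beta\Big\}.$$

For training environments $\Omega=(P_1,\dots,P_E)$ with $E\ge2$, the criterion is

$$\mathcal R_\alpha(\Phi;\Omega)=\frac1E\sum_{i}\max_{j\ne i}T_\alpha(P_i,P_j;\Phi).\tag{1}$$

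By *TRM* we mean the following rule. Minimize (1) to within $\alpha$, take the source $i$ with the smallest summand, and output any classifier in $\mathcal H(\Phi)$ that is optimal on $P_i$.

**Remark.** Eq. (1) is the sum-sup criterion of Xu and Jaakkola, extended to predictors that are optimal up to $\alpha$. Their supremum over a convex hull is attained at a vertex. Their implementation deploys a predictor fitted to the pooled data, whereas we deploy the one that the criterion evaluates.

### 3.2 Generalization to unseen environments

The first result assumes only that environments are drawn independently from a common law.

**Theorem 1 (Informal).** *Fix the accuracy. With $E$ environments of $n$ samples each, the transfer risk of every $\Phi\in\mathcal G_r$ on the training environments bounds its transfer risk on all but an $O(r\log(nE)/E)$ fraction of new ones. For inputs of norm at most $R$, the fraction is $O(r^2\,\mathrm{poly}(R)\log E/E)$, even when $n=\infty$.*

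To apply it, we need a representation with small transfer risk. Let $N$ be a subspace of dimension at most $r$, let $\Phi_\star$ be the orthogonal projection onto $N^\perp$, and put $z=\Phi_\star x$. A family of environments is an *$(r,K,B)$-model* if, for some such $N$:

- **(M1)** The law of $y$ given $z$ is the same in all environments, and a 1-Lipschitz $w_\star$ minimizes the conditional expected loss.
- **(M2)** The law of $z$ in any environment is at most $B$ times its law in any other.
- **(M3)** Some $K$ balls of radius $\alpha$ contain $z$ with probability at least $1-\alpha$ in every environment.

The benchmark is $\tau=\sup_P\mathcal L_P(w_\star\circ\Phi_\star)$.

Nothing is assumed about the component of $x$ in $N$. After rescaling, the model includes the linear Gaussian one. It also allows observations $x=f(z_c)+g(z_c,z_e)$ with nonlinear $f$ and $g$, provided $g$ takes values in $N$.

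**Theorem 2 (Informal).** *Fix $B$ and a small accuracy, and let $K\ge\mathrm{poly}(r/\varepsilon)$. Reaching risk close to $\tau$ on all but an $\varepsilon$ fraction of environments takes $\Theta(r\log K/\varepsilon)$ training environments. TRM attains this rate.*

Formal statements and proofs are in Appendices A.2 and A.3. The lower bound hides of order $r\log K$ bits in the orientation of $N$. Each environment reveals at most one bit, even when its distribution is known exactly. The difficulty is to keep the law of $(z,y)$ exactly invariant at the same time, which we do with band-limited densities.

### 3.3 Comparison with IRM

Call an objective with values in $[0,\infty]$ *interpolating* if it vanishes exactly when the classifier has zero risk in every training environment. ERM, GroupDRO (Sagawa et al., 2020), variance-penalized REx (Krueger et al., 2021), IRM and IRMv1 are interpolating. Their constraints hold, and their penalties vanish, when every prediction is exact.

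Consider environments indexed by $\mu\in\mathbb R^r$. The label $y$ is a fair bit, the bit $z$ equals $y$ with probability $0.9$, and $x=(z,(2y-1)\mu)$. This is an $(r,2,1)$-model with $\tau=0.045$. The constant prediction $1/2$ has risk $1/8$.

**Theorem 3.** *Let an interpolating objective be computed from $E\ge2$ exact training distributions.*

*(a) Let $r=1$, let $\mu$ be uniform on $[-E^3,E^3]$, and let $\Phi$ range over orthogonal projections onto lines. With probability at least $1-1/E-e^{-(E-1)/\sqrt E}$, every minimizer uses a representation on which every predictor has average risk at least $(1-E^{-1/2})/8$ over new environments.*

*(b) Let $\mu$ be uniform on $\{\pm1\}^r$, and let $\Phi$ range over $\mathcal G_r$. With probability at least $1-E^22^{-r}$, some minimizer has risk $1/8$ on all but a $2E\,2^{-r}$ fraction of environments.*

On the same classes, TRM needs $O(\varepsilon^{-1}\log(2/\varepsilon))$ environments in (a), whatever the range of $\mu$, and $\widetilde O(r/\varepsilon)$ in (b).

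## 4 Method

We first show that a short list of data differences determines all the distances that matter to an extractor. We then use the same description in an algorithm for environments that are not random.

### 4.1 Describing an extractor by data differences

For positive definite matrices $S,G$, let

$$\Delta(S,G)=\operatorname{tr}(SG-I)-\log\det(SG)\ \ge0.$$

Write $|v|_S=(v^\top Sv)^{1/2}$. For $v\ne0$, $s\in\{\pm1\}$ and $0<\eta\le1/2$, define the update

$$G^{v,s}=G+s\eta\,\frac{vv^\top}{v^\top G^{-1}v}.\tag{2}$$

**Proposition 1.** *The matrices $G^{v,s}$ are positive definite. If $\min\{1,|v|_S\}$ and $\min\{1,|v|_{G^{-1}}\}$ differ by more than $2\eta$, then $\Delta(S,G^{v,s})\le\Delta(S,G)-\eta^2$ for some $s$.*

Starting from $G=I$, the number of updates would depend on the size of the shifts. We remove this dependence by first choosing $4r$ vectors of maximal volume. Put $\kappa=r\alpha^{-2}\log(2/\alpha)$.

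**Proposition 2.** *For every finite $V\subset\mathcal X$ containing $0$, the class $\mathcal G_r$ splits into at most $(2|V|)^{C\kappa}$ parts with the following property. If $\Phi,\Phi'$ lie in the same part, then $|\rho_\Phi(v,0)-\rho_{\Phi'}(v,0)|\le\alpha$ for all $v\in V$.*

### 4.2 Algorithm for arbitrary environments

Suppose we are given a source $Q$ and a level $\tau$. Environments $P_1,P_2,\dots$ then arrive, possibly chosen by an adversary. We must commit to a classifier $h_t$ before seeing $P_t$.

We cannot tell which update (2) makes progress, so we try all of them. This is the weight-splitting device of Auer and Long (1999).

> **Algorithm 1: Online TRM**
>
> Set $\eta=\alpha/8$. Start a pool with $G=I$ at weight 1.
>
> For $t=1,2,\dots$:
>
> 1. For each $G$ in the pool, choose $h_G\in\mathcal H(G^{-1/2})$ optimal on $Q$.
> 2. Output the weighted average $h_t$ of the $h_G$, and observe $P_t$.
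> 3. If $\mathcal L_{P_t}(h_t)>\tau+\alpha$, replace every $G$ with $\mathcal L_{P_t}(h_G)>\tau+\alpha/2$ by all its children $G^{v,s}$. Here $v$ ranges over nonzero differences of inputs in the union of the supports of $Q$ and $P_t$. Each child receives $1/(16n^2)$ of the weight of $G$.

**Theorem 4.** *Let $Q,P_1,P_2,\dots$ have at most $n$ atoms each, with inputs of norm at most $R$, where $R\ge1$. Suppose some $\Phi\in\mathcal G_r$ satisfies $T_\alpha(Q,P_t;\Phi)\le\tau$ for all $t$. Then $\mathcal L_{P_t}(h_t)>\tau+\alpha$ in at most*

$$C\,r\,\alpha^{-3}\log(2R/\alpha)\log(2n)$$

*rounds.*

## 5 Conclusion

When spurious variation is confined to a subspace, minimizing transfer risk uses the optimal number of environments. That number is linear in the spurious dimension and logarithmic in the covering number of the invariant features. Interpolating objectives, including exact IRM, have no comparable guarantee.

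The results have limits. They do not cover arbitrary unknown nonlinear mixing. They bound risk and do not identify $N$, since a spurious correlation that persists across environments may be used. The sample size per environment is of order $K$, as usual for Lipschitz prediction. We have not optimized the dependence on $\alpha$ or $R$, and we give no algorithm with running time polynomial in $r$.

## A Proofs

### A.1 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The matrix $G^{-1/2}G^{v,s}G^{-1/2}$ has one eigenvalue $1+s\eta>0$, and its other eigenvalues equal 1. Let $q=|v|_S^2/|v|_{G^{-1}}^2$. The two truncated lengths differ by at most $|\sqrt q-1|\le|q-1|$, so $|q-1|>2\eta$.

Take $s=-\operatorname{sign}(q-1)$. Since $-\log(1+u)\le-u+u^2$ for $|u|\le1/2$,

$$\Delta(S,G^{v,s})-\Delta(S,G)=s\eta q-\log(1+s\eta)\le s\eta(q-1)+\eta^2\le-\eta^2.\qquad\square$$

*Proof of Proposition 2.* Work in the span of $V$, and let $S$ be the compression of $\Phi^\top\Phi$ to this span. Then $0\preceq S\preceq I$, $\operatorname{tr}(I-S)\le r$, and $|v|_S=\|\Phi v\|$ on $V$.

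*Step 1: remove the scale.* Let $V_0=\{v\in V:|v|_S\le1\}$ and $k=4r$. Choose $v_1,\dots,v_k\in V_0$, with repetition allowed, to maximize the determinant of $G_0=I+\sum_{i=1}^kv_iv_i^\top$. We claim that

$$v^\top G_0^{-1}v\le3\qquad\text{for all }v\in V_0.\tag{3}$$

Put $v_0=v$, $W=\sum_{i=0}^kv_iv_i^\top$ and $l_i=v_i^\top(I+W)^{-1}v_i$. Removing $v_iv_i^\top$ multiplies $\det(I+W)$ by $1-l_i$. Maximality therefore gives $l_0\le l_i$ for all $i$.

Let $\lambda_j$ be the nonzero eigenvalues of $W$, of which there are at most $k+1$. Let $e_j$ be orthonormal eigenvectors for them, and put $s_j=e_j^\top Se_j\in[0,1]$. Then $\sum_j(1-s_j)\le r$ and $\sum_js_j\lambda_j=\operatorname{tr}(SW)\le k+1$. Since $u/(1+u)\le\min\{1,(1+u)/4\}$ for $u\ge0$,

$$(k+1)l_0\le\sum_il_i=\sum_j\frac{\lambda_j}{1+\lambda_j}\le\sum_j\Big(1-s_j+s_j\frac{1+\lambda_j}4\Big)\le r+\frac{k+1}2.$$

Thus $l_0\le3/4$. The Sherman–Morrison formula gives $v^\top G_0^{-1}v=l_0/(1-l_0)\le3$.

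*Step 2: bound the potential.* Let $\lambda=\alpha^2/48$ and $\bar S=(1-\lambda)S+\lambda G_0^{-1}$. On $V_0$, the values $|v|_{\bar S}^2$ and $|v|_S^2$ differ by at most $3\lambda$, by (3). On $V\setminus V_0$, both are at least $1-\lambda$. Hence the truncated lengths for $S$ and $\bar S$ differ by at most $\sqrt{3\lambda}=\alpha/4$ on $V$.

Let $b_j$ be the eigenvalues of $SG_0$. They are also the eigenvalues of

$$S^{1/2}G_0S^{1/2}=I-(I-S)+W',\qquad W'\succeq0,\quad\operatorname{tr}W'\le k.$$

Evaluating this identity on eigenvectors gives $\sum_j(b_j-1)_+\le k$ and $\sum_j(1-b_j)_+\le r$.

With $\varphi(u)=u-1-\log u$, we have $\Delta(\bar S,G_0)=\sum_j\varphi((1-\lambda)b_j+\lambda)$. A term with $b_j\ge1$ is at most $b_j-1$. By convexity, a term with $b_j<1$ is at most $(1-b_j)\varphi(\lambda)$. Therefore

$$\Delta(\bar S,G_0)\le4r+r\log(1/\lambda).\tag{4}$$

*Step 3: update and count.* Take $\eta=\alpha/8$. Starting at $G_0$, apply Proposition 1 with $\bar S$ as long as some $v\in V$ satisfies its hypothesis. By (4), this stops after at most $J=O(\kappa)$ updates. The truncated lengths for the final $G^{-1}$ are within $\alpha/2$ of those for $S$.

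The final $G$ is determined by $4r$ elements of $V$ and at most $J$ signed elements of $V$. It has at most $|V|^{4r}(2|V|+1)^J$ possible values. Partition $\mathcal G_r$ according to this value. $\square$

### A.2 Proof of Theorem 1

**Theorem 1 (Formal statement).** *Let $P_1,\dots,P_E$ be independent draws from a law $\Pi$ on environments. Assume one of the following, and define $d$ accordingly.*

*(i) Every environment has at most $n$ atoms, and $d=\kappa\log(2nE)$.*

*(ii) All inputs have norm at most $R$, where $R\ge1$, and $d=r^2(R/\alpha)^{12}\log(2E)$.*

*Suppose $E\ge C(d+\log(1/\delta))/\varepsilon$. With probability at least $1-\delta$, for all $\Phi\in\mathcal G_r$ and all $i$,*

$$\Pr_{P\sim\Pi}\Big[T_0(P_i,P;\Phi)>\max_{j\ne i}T_\alpha(P_i,P_j;\Phi)+\alpha\Big]\le\varepsilon,\tag{5}$$

$$\Pr_{(Q,P)\sim\Pi^2}\Big[T_0(Q,P;\Phi)>\max_{j\ne k}T_\alpha(P_j,P_k;\Phi)+\alpha\Big]\le\varepsilon.\tag{6}$$

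Eq. (6) covers the case where the source is also new. We first show that transfer risk is stable under small changes of distance.

**Lemma 1.** *Let $\Phi,\Phi'$ be bounded linear maps with $|\rho_\Phi-\rho_{\Phi'}|\le a$ on $U\times U$. Suppose the input lies in $U$ with probability at least $1-a'$ under both $Q$ and $P$, and that $a/2+a'\le\alpha/4$. Then for all $\beta\ge0$,*

$$T_\beta(Q,P;\Phi)\le T_{\beta+\alpha/2}(Q,P;\Phi')+\alpha/4,\tag{7}$$

*and the same holds with $\Phi$ and $\Phi'$ exchanged.*

*Proof.* Given $h\in\mathcal H(\Phi)$, let $h'(x)$ be

$$a/2+\inf_{x'\in U}\big[h(x')+\rho_{\Phi'}(x,x')\big],$$

clipped to $[0,1]$. Then $h'\in\mathcal H(\Phi')$. For $x\in U$ the infimum lies in $[h(x)-a,h(x)]$, so $|h-h'|\le a/2$ on $U$. The risks of $h$ and $h'$ thus differ by at most $\alpha/4$ under both distributions.

By symmetry, the optimal $Q$-risks of the two classes differ by at most $\alpha/4$. So if $h$ is $\beta$-optimal on $Q$, then $h'$ is $(\beta+\alpha/2)$-optimal. $\square$

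*Proof of Theorem 1.* We first show that, for any collection of at most $4E$ environments, $\mathcal G_r$ splits into $e^{O(d)}$ parts within which (7) holds for every pair from the collection.

In case (i), apply Proposition 2 with accuracy $\alpha/2$ to all differences of inputs in the supports. Then apply Lemma 1 with $a'=0$.

In case (ii), put $\theta=\alpha^2/(640R)$ and $s=\lceil rR^2/\theta^3\rceil$. For each environment $P$, let $\pi_P$ project onto the top $s$ eigenvectors of $\mathbb E_P[xx^\top]$, or onto all of $\mathcal X$ if its dimension is smaller. The remaining eigenvalues are at most $R^2/s$. For $A=I-\Phi^\top\Phi$, this gives

$$\mathbb E_P|x-\pi_Px|_A^2\le rR^2/s\le\theta^3.$$

Choose a $\theta$-net of size at most $(3R/\theta)^s$ in the radius-$R$ ball of the range of $\pi_P$. Let $\bar x$ be the net point nearest to $\pi_Px$. By Markov's inequality, $|x-\bar x|_A\le2\theta$ with $P$-probability at least $1-\theta$.

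Apply Proposition 2 with accuracy $\theta/R$ to all differences of points in the union of the nets, divided by $2R$. These vectors have norm at most 1, so no truncation occurs. The logarithm of the number of parts is

$$O\Big(r(R/\theta)^2\log(R/\theta)\big[s\log(R/\theta)+\log(2E)\big]\Big)=O(d).$$

Take $\Phi,\Phi'$ in one part, with operators $A,A'$, and take a pair $Q,P$. Let $U$ consist of the points $x$ of norm at most $R$ for which some net point $\bar x$ is within $2\theta$ in both seminorms. It has probability at least $1-2\theta$ under $Q$ and under $P$.

For $x,x'\in U$, put $v=x-x'$ and $\bar v=\bar x-\bar x'$. Replacing $v$ by $\bar v$ changes each squared seminorm by at most $4\theta\cdot4R$. By the choice of the partition, $|\bar v|_A^2$ and $|\bar v|_{A'}^2$ differ by at most $8\theta R$. Hence

$$\big|\|\Phi v\|^2-\|\Phi'v\|^2\big|=\big||v|_A^2-|v|_{A'}^2\big|\le40\theta R=\alpha^2/16.$$

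Lemma 1 now applies with $a=\alpha/4$ and $a'=2\theta$.

Next we symmetrize. Let $\xi_1,\dots,\xi_m$ be i.i.d. pairs of environments, with $8/\varepsilon\le m\le E$. Consider the event that some $\Phi$ satisfies

$$\Pr_\xi\big[T_0(\xi;\Phi)>\max_jT_\alpha(\xi_j;\Phi)+\alpha\big]>\varepsilon.\tag{8}$$

Round the maximum up to a multiple $t$ of $\alpha/2$. There are at most $4/\alpha$ possible values of $t$. Draw $m$ further pairs. By Chebyshev's inequality, with conditional probability at least $1/2$, at least $\varepsilon m/2$ of them have $T_0(\cdot\,;\Phi)>t+\alpha/2$.

Form the partition for the unordered collection of $2m$ pairs, and fix a representative of each part. Let $\Phi'$ represent $\Phi$. By (7), $T_{\alpha/2}(\cdot\,;\Phi')$ exceeds $t+\alpha/4$ on none of the original pairs and on at least $\varepsilon m/2$ of the new ones.

Swap the $j$th original pair with the $j$th new pair with probability $1/2$, independently for each $j$. This preserves both the joint law and the partition. For fixed $t$ and $\Phi'$, the pattern above then has probability at most $2^{-\varepsilon m/2}$. So (8) has probability at most

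$$(8/\alpha)\,e^{O(d)}\,2^{-\varepsilon m/2}.$$

For (5), condition on $P_i$, use the $E-1$ pairs $(P_i,P_j)$, and take a union bound over $i$. For (6), use $\lfloor E/2\rfloor$ disjoint pairs. $\square$

### A.3 Proof of Theorem 2

**Theorem 2 (Formal statement).**

*(a) Draw $E$ environments independently from any law on an $(r,K,B)$-model, and draw $n$ samples from each. Suppose*

$$n\ge\frac{K\log(2/\alpha)+\log(3E/\delta)}{\alpha^2},\qquad E\ge C\,\frac{\kappa\log(2nE)+\log(1/\delta)}{\varepsilon}.$$

*Run TRM on the empirical distributions, over any subclass of $\mathcal G_r$ containing $\Phi_\star$. With probability at least $1-2\delta$, its output $\hat h$ satisfies*

$$\Pr_P\big[\mathcal L_P(\hat h)>\tau+28B\alpha\big]\le2\varepsilon.$$

*(b) Let $K\ge(Cr/\alpha)^4$, $\varepsilon\le1/8$ and $E\le c\,r\log K/\varepsilon$. Take any learner, possibly randomized, that receives $E$ exact distributions. There is a law on an $(r,K,1)$-model in $\mathbb R^{r+1}$ for which, with probability at least $1/2$, its output satisfies*

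$$\Pr_P\big[\mathcal L_P(\hat h)\ge\tau+c\big]>\varepsilon.$$

For fixed $\alpha$ and $\delta$, part (a) holds with $E=O((r/\varepsilon)\log(2Kr/\varepsilon))$. This matches (b) when $28B\alpha<c$ and $K\ge\mathrm{poly}(r/\varepsilon)$.

*Proof of (a).* Split the union of the balls in (M3) into $K$ cells, each inside one ball. On these cells, every predictor is within $2\alpha$ of a piecewise constant function with values in $\alpha\mathbb Z\cap[0,1]$. Set these functions to zero outside the cells. There are at most $(2/\alpha)^K$ of them.

By Hoeffding's inequality, with probability at least $1-\delta$, two things hold in every training environment. All these functions have empirical risk within $\alpha$ of their true risk, and the empirical mass outside the cells is at most $2\alpha$. The empirical and true risks of every $h\in\mathcal H(\Phi_\star)$ then differ by at most $8\alpha$.

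If such an $h$ is $\alpha$-optimal on the $i$th sample, its true excess risk over $w_\star\circ\Phi_\star$ in environment $i$ is at most $17\alpha$. By (M1), this excess is the integral of a nonnegative function of $z$ that does not depend on the environment. By (M2), the excess in any other environment is at most $17B\alpha$. Hence $\mathcal R_\alpha(\Phi_\star;\Omega)\le\tau+25B\alpha$.

The source selected by TRM therefore has summand at most $\tau+26B\alpha$. By (5), the empirical risk of $\hat h$ on $n$ samples from a new environment exceeds $\tau+27B\alpha$ with probability at most $\varepsilon$. If the true risk in that environment exceeds $\tau+28B\alpha$, then this event has conditional probability at least $3/4$, by Chebyshev's inequality. The claim follows. $\square$

*Proof of (b).* Let $m\ge32$ be an integer, to be fixed in Step 4. Environments are indexed by $e\in\{0\}\cup([r]\times[m])$. The unknown is $\sigma\in\{\pm1\}^{r\times m}$, and we set $\sigma_0=1$. For a finite signed measure $\nu$ on $\mathbb R^r$, write $|\nu|$ for its variation measure, $\|\nu\|$ for the mass of $|\nu|$, and $\hat\nu(\xi)=\int e^{2\pi\mathrm i\langle\xi,t\rangle}\nu(dt)$.

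*Step 1: measures that read one bit.* Define $v\in[0,1/30]^r$ by

$$v_i=\sum_{j=1}^m\frac{1-\sigma_{ij}}4\,16^{-j}.$$

Then $16^jv_i$ is within $1/30$ of an integer if $\sigma_{ij}=1$, and within $1/30$ of a half-integer otherwise. This is the classical encoding by which sinusoids shatter points.

Fix a smooth, even, 1-periodic function $\psi(u)=\sum_kc_ke^{2\pi\mathrm iku}$. Choose it to equal $1$ within $1/8$ of the integers and $-1$ within $1/8$ of the half-integers. The $c_k$ are real and decay rapidly, and $\Lambda=\sum_k|c_k|\ge1$. With $\mathbf e_i$ the coordinate vectors, put

$$\nu_0=\delta_0,\qquad\nu_{ij}=\sum_kc_k\,\delta_{k16^j\mathbf e_i}.$$

Since $\hat\nu_{ij}(\xi)=\psi(16^j\xi_i)$,

$$\hat\nu_e((1+\omega)v)=\sigma_e\qquad\text{for all }e\text{ and }|\omega|\le16^{-m}.\tag{9}$$

*Step 2: envelopes with equal low frequencies.* Let $b=1/(C_1rm16^m)$, for a large constant $C_1$. Fix a real Schwartz function $\chi$ whose transform equals 1 on $[-1,1]$. Let $\chi_i$ be the signed measure with density $b\chi(b\,\cdot)$ on the $i$th coordinate axis. Define

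$$\gamma_{ij}=\chi_i*(|\nu_{ij}|-\Lambda\delta_0),\qquad\Gamma=\sum_{i,j}|\gamma_{ij}|.$$

Translating $\chi_i$ by $s$ along its axis changes it by at most $b|s|\|\chi'\|_1$ in norm. So $\|\gamma_{ij}\|\le b16^m\|\chi'\|_1\sum_k|kc_k|$, and $\|\Gamma\|\le1$ when $C_1$ is large. Set

$$a_0=\Lambda\delta_0+\Gamma,\qquad a_{ij}=|\nu_{ij}|-\gamma_{ij}+\Gamma.$$

These measures do not depend on $\sigma$, and

$$a_e\ge|\nu_e|,\qquad\hat a_e=\hat a_0\ \text{ on }[-b,b]^r.\tag{10}$$

In particular, they have a common mass $M\le\Lambda+1$.

*Step 3: the environments.* Let $q_1$ be the convolution of the densities $(\sin(\pi u)/\pi u)^2$ and $e^{-|u|}/2$, and let $q(u)=bq_1(bu)$. Then $q>0$ and $|q'|\le bq$. Moreover,

$$q(u)=\int_{-b}^b\hat q(\omega)e^{2\pi\mathrm i\omega u}\,d\omega.$$

In environment $e$, draw $(t,u,y)\in\mathbb R^r\times\mathbb R\times\{0,1\}$ from

$$\frac{q(u)}{2M}\Big[a_e(dt)+\frac{(2y-1)\sigma_e}{8}\cos(2\pi u)\,\nu_e(dt)\Big]du,\tag{11}$$

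and let the input be $x=(rt,u)$. By (10), this is a probability law. It depends on $\sigma$ only through $\sigma_e$.

*Step 4: exact invariance.* Put $\zeta=u-\langle v,t\rangle$. Substituting the Fourier representation of $q$ and using (10) gives

$$\int q(\zeta+\langle v,t\rangle)\,a_e(dt)=\int_{-b}^b\hat q(\omega)e^{2\pi\mathrm i\omega\zeta}\,\hat a_0(\omega v)\,d\omega=:p(\zeta).$$

In the same way, (9) gives

$$\int q(\zeta+\langle v,t\rangle)\,e^{2\pi\mathrm i(\zeta+\langle v,t\rangle)}\,\nu_e(dt)=\sigma_e\,q(\zeta)\,e^{2\pi\mathrm i\zeta}.$$

Taking real parts, we find that in every environment $(\zeta,y)$ has density

$$\frac1{2M}\Big[p(\zeta)+\frac{2y-1}8\,q(\zeta)\cos(2\pi\zeta)\Big].$$

Let $N=\{(rt,\langle v,t\rangle):t\in\mathbb R^r\}$. The coordinate of $x$ on $N^\perp$ is $\zeta/\sqrt{1+\|v\|^2/r^2}$, and the denominator is less than $1.01$. So (M2) holds with $B=1$.

As a function of $\zeta$, the Bayes rule is

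$$w_\star=\frac12+\frac{q(\zeta)}{16\,p(\zeta)}\cos(2\pi\zeta).$$

We have $p\ge q$ and $|p'|\le bp$, so its derivative is at most $(2\pi+2b)/16<0.6$ in absolute value. Thus (M1) holds.

Since $\hat q(2)=0$, we have $\mathbb E[(2w_\star-1)\cos(2\pi\zeta)]=1/(16M)$. By Cauchy–Schwarz,

$$\tau=\frac18-\frac18\,\mathbb E(2w_\star-1)^2\le\frac18-\frac1{2048M^2}\le\frac18-c.\tag{12}$$

It suffices to check (M3) in environment 0. There $t$ lies on the coordinate axes, so $|\langle v,t\rangle|\le\|t\|$. Each $|\gamma_{ij}|$ has first moment $O(1/b+16^m)=O(1/b)$, so $\mathbb E\|t\|=O(rm/b)$. Also $\Pr[|u|>s]=O(1/(bs))$. Hence $|\zeta|=O(rm/(b\alpha))$ with probability at least $1-\alpha$, and $O(r^2m^216^m/\alpha^2)$ balls suffice.

Take the largest $m$ with $m^216^m\le\sqrt K$. When $C$ is large, the assumption $K\ge(Cr/\alpha)^4$ gives (M3), $m\ge32$ and $m\ge c\log K$.

*Step 5: unseen bits.* Give environment 0 probability $1-8\varepsilon$, and give each other environment probability $8\varepsilon/(rm)$. Draw $\sigma$ uniformly, and reveal the indices of the training environments to the learner. For small $c$ we have $E\le rm/(64\varepsilon)$. By Markov's inequality, at least $rm/2$ nonzero indices are then unseen with probability at least $3/4$.

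Given the learner's data and randomness, the unseen signs are independent and fair. Averaging (11) over $\sigma_e$ makes $y$ a fair bit independent of $x$. So for each unseen $e$, at least one of the two signs gives $\hat h$ risk at least $1/8$.

By Chebyshev's inequality, with conditional probability at least $3/4$, more than $rm/8$ unseen environments have such a sign. Their total probability exceeds $\varepsilon$, and by (12) the risk on each is at least $\tau+c$. The overall probability is at least $9/16$. Averaging over $\sigma$ yields a fixed $\sigma$ with the stated property. $\square$

### A.4 Proof of Theorem 3

*(a)* Put $M=E^3$. With probability at least $1-E^2/M$, we have $|\mu_i+\mu_j|\ge1$ for all $i,j$. Projection onto the second coordinate then separates the two classes by distance 1, so some classifier has zero training risk. Every minimizer therefore has zero training risk.

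Let a minimizer project onto the unit vector $(a,b)$. The labeled points $((0,\mu_1),1)$ and $((0,-\mu_j),0)$ have positive training mass. The Lipschitz condition forces $|b|\,|\mu_1+\mu_j|\ge1$ for all $j$.

Given $\mu_1$, each $j>1$ independently satisfies $|\mu_1+\mu_j|\le2M/\sqrt E$ with probability at least $E^{-1/2}$. So, except with probability $e^{-(E-1)/\sqrt E}$, every minimizer has $|b|M\ge\sqrt E/2$.

Averaged over a new $\mu$, the feature is $az$ plus a uniform variable on $[-|b|M,|b|M]$ that is independent of $(z,y)$. Its class-conditional densities $p_0,p_1$ are within $1/(2|b|M)\le E^{-1/2}$ in total variation. Any predictor $w$ thus has average risk at least

$$\frac14\int\min(p_0,p_1)\big(w^2+(1-w)^2\big)\ge\frac{1-E^{-1/2}}8.$$

*(b)* With probability at least $1-E^22^{-r}$, no $\mu_i$ equals any $-\mu_j$. Take $\Phi=I$ and a predictor that ignores $z$. Assign it the value 1 at each $\mu_i$, the value 0 at each $-\mu_i$, and the value $1/2$ at all other vertices of the cube.

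Distinct vertices are at distance at least 2, so this assignment extends to a 1-Lipschitz predictor. It has zero training risk. Its risk is $1/8$ whenever $\mu\notin\{\pm\mu_1,\dots,\pm\mu_E\}$. $\square$

### A.5 Proof of Theorem 4

Fix a finite number of rounds, and work in the span of all inputs that occur in them. Every operator in the pool preserves this span and is the identity on its orthogonal complement.

Let $S$ be the compression of $\Phi^\top\Phi$. Put $\lambda=\alpha^2/(64R^2)$ and $\bar S=(1-\lambda)S+\lambda I$. Differences of inputs have norm at most $2R$, so their lengths under $S$ and $\bar S$ differ by at most $\alpha/4$. The convexity argument behind (4) gives $\Delta(\bar S,I)\le r\log(1/\lambda)$.

Suppose that in round $t$ no child of $G$ lowers $\Delta(\bar S,\cdot)$ by $\eta^2$. By Proposition 1, $\rho_{G^{-1/2}}$ and $\rho_\Phi$ then differ by at most $\alpha/2$ on the inputs of $Q$ and $P_t$. Lemma 1 gives

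$$\mathcal L_{P_t}(h_G)\le T_{\alpha/2}(Q,P_t;\Phi)+\alpha/4\le\tau+\alpha/4,$$

so $G$ is not replaced.

Every replaced operator therefore has a child that lowers the potential by $\eta^2$. Follow such children starting from $I$. This line of descent is replaced at most $J=r\log(1/\lambda)/\eta^2$ times. So the pool always has total weight at least $(16n^2)^{-J}$.

In a round with $\mathcal L_{P_t}(h_t)>\tau+\alpha$, convexity of the loss shows that the weighted mean of the risks $\mathcal L_{P_t}(h_G)$ also exceeds $\tau+\alpha$. Risks are at most 1, so at least an $\alpha/2$ fraction of the weight is replaced. Each replaced operator has at most $8n^2$ children, which together receive at most half its weight.

The total weight is thus multiplied by at most $1-\alpha/4$ in each such round. The number of these rounds is at most $(4/\alpha)J\log(16n^2)$, as claimed. $\square$
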